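# A Short Proof of Optimality for Discrete-Time Output Feedback Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Guay, Wang, Deng and Lu (2025a) stated that value iteration, policy iteration and a switched iteration learn the optimal linear quadratic regulator of an unknown discrete-time plant from input and output data. This paper gives a short, self-contained proof under their hypotheses: the plant is stabilizable and observable, its state is observable through the cost, and the noise-free data satisfy a rank condition. One two-sided matrix inequality yields geometric convergence, for value iteration from any positive semi-definite matrix and for policy iteration from any stabilizing gain. The limit gain stabilizes the closed loop, and it is exactly optimal along the run on which the data are collected. The switched iteration needs one correction. Its original switching test inspects only a block of a matrix, and a first-order example shows that the statement is false with this test. We prove it with the test applied to the whole matrix.

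**Keywords:** Output feedback, linear quadratic regulation, value iteration, policy iteration, adaptive dynamic programming.

## 1. Introduction

Adaptive dynamic programming solves the linear quadratic regulation (LQR) problem by running value iteration (VI) or policy iteration (PI) on measured data. If only the output is measured, a computable signal has to stand in for the state. Lewis & Vamvoudakis (2011) used a window of past inputs and outputs. Rizvi & Lin (2019, 2023) used a bank of stable filters, which represents the state up to a decaying observer error.

Xie et al. (2025a), following their continuous-time work (Xie et al., 2025b), added an autonomous filter that absorbs this error. The plant state is then an exact linear function $x=M\eta$ of the filter state. Their main result, Theorem 7, asserts convergence, stability and optimality for VI, PI and a switched iteration (SI). The proof constructs $M$ by $z$-transforms, studies its rank, and writes the value matrices as $M^\top P_jM$ in order to invoke the classical convergence theorems (Dorato & Levis, 1971; Hewer, 1971). As Chen et al. (2026) observed for methods of this type, that last step does not cover all initializations: a positive definite initial matrix never has the form $M^\top P_0M$.

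The known remedy is to regard the filter state as the state of an auxiliary linear system. This idea is developed by Lin & Huang (2025, 2026), and it appears in the non-minimal realizations of Bosso et al. (2025). The closest argument known to us is that of Chen et al. (2026), for continuous-time VI with a smaller filter. It obtains a full-rank $M$ from a Sylvester equation and changes coordinates to verify stabilizability and detectability. It then appeals to uniqueness for the Riccati equation and to a general convergence theorem for VI. In discrete time, J. Xie et al. (2025) analyze different, projection-based algorithms for controllable plants.

We keep the auxiliary system and shorten the rest. The paper makes three contributions.

1) **One convergence argument for all three algorithms.** It consists of two short lemmas, Lemmas 3 and 4. It needs no rank property of $M$, no decomposition of the auxiliary system, no uniqueness theorem for the Riccati equation, and no prior convergence theorem for VI or PI.

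2) **The theorem for every permitted initialization.** Under the hypotheses of Xie et al. (2025a), their Theorem 7 is proved for VI and PI, with a geometric rate (Theorem 3).

3) **A correction for SI.** With the original switching test the statement is false, since every gain produced may be destabilizing (Section 5). We prove it when the same test is applied to the whole matrix instead of one block. This requires no further data.

The ingredients have precedents. The construction of $M$ by matching Krylov sequences is similar to Lemma 3.5 of Chen et al. (2026). Lemma 3 is the usual argument from finite cost to stability. In Lemma 4, the upper bound is the classical comparison with the optimal policy (Bertsekas, 2017), and the lower bound adapts the relaxed dynamic programming argument of Lincoln & Rantzer (2006). That PI is dominated by VI is also classical (Puterman, 1994); see Lee (2021) for semidefinite bounds in the LQR setting.

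Section 2 states the problem, and Section 3 describes the controller and the algorithms. Section 4 contains the analysis and the main theorem. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

For a symmetric matrix $P$, write $|v|_P^2=v^\top Pv$. Inequalities between symmetric matrices refer to the semidefinite order. A square matrix or a polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc. The symbol $\mathrm{col}$ stacks its arguments vertically.

### 2.2. Plant and Preliminaries

The plant and its cost are
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$
$$\sum_{k\ge0}c(k),\qquad c(k)=|y(k)|_{Q_y}^2+|u(k)|_R^2,\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $Q_y\ge0$ and $R>0$. Put $Q=C^\top Q_yC$.

**Assumption 1.** $(A,B)$ is stabilizable, and $(A,C)$ and $(A,\sqrt Q)$ are observable.

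This assumption is in force throughout. Besides the Cayley–Hamilton theorem, we use three textbook facts (Chen, 1999; Lancaster & Rodman, 1995).

* **(F1)** If $(A,C)$ is observable, every real monic polynomial of degree $n$ is the characteristic polynomial of $A-LC$ for some real $L$.
* **(F2)** If $S$ is Schur, the equation $X=S^\top XS+D$ has the unique solution $\sum_{k\ge0}(S^k)^\top DS^k$, which is continuous in $(S,D)$. If $X\ge0$ and $S^\top XS<X$, then $S$ is Schur.
* **(F3)** For any stabilizable $(A,B)$ and any $Q\ge0$, $R>0$, the Riccati equation
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA\tag{3}$$
has a solution $P\ge0$.

Fix such a solution $P^*$, and let $K^*=(R+B^\top P^*B)^{-1}B^\top P^*A$.

### 2.3. Problem Formulation

**Problem 1.** Using only measurements of $u$ and $y$, and without knowing $A$, $B$ or $C$, find a controller that attains the cost $|x(0)|^2_{P^*}$.

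A controller switched on at a later time $k_0$ is judged by the cost accumulated from $k_0$ onward, with target $|x(k_0)|^2_{P^*}$.

## 3. Main Results

This section recalls the controller and the algorithms of Xie et al. (2025a) and identifies what the algorithms compute.

### 3.1. Dynamic Output Feedback Controller Design

Choose a real monic Schur polynomial $\Lambda$ of degree $n$, and let $(\mathcal A,b)$ be its controllable companion pair. Choose an $n\times n$ matrix $\mathcal A_\varepsilon$ with characteristic polynomial $\Lambda$, and a vector $\eta_\varepsilon(0)$ such that $(\mathcal A_\varepsilon,\eta_\varepsilon(0))$ is controllable. The last requirement is the nonsingularity condition placed on $\eta_\varepsilon(0)$ in the original design. The controller is
$$u(k)=-\mathcal K\eta(k),\tag{4a}$$
$$\eta(k+1)=\mathcal G_1\eta(k)+\mathcal G_uu(k)+\mathcal G_yy(k),\tag{4b}$$
where $\eta\in\mathbb R^{n(m+p+1)}$, the last $n$ entries of $\eta(0)$ form $\eta_\varepsilon(0)$, and
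$$\mathcal G_1=\mathrm{block\,diag}(I_{m+p}\otimes\mathcal A,\ \mathcal A_\varepsilon),\qquad[\mathcal G_u\ \ \mathcal G_y]=\mathrm{col}(I_{m+p}\otimes b,\ 0).$$
The matrix $\mathcal G_1$ is Schur. A gain $\mathcal K$ is *admissible* if the closed loop (1), (4) is asymptotically stable.

**Lemma 1.** *Given $x(0)$ and $\eta(0)$, there is a matrix $M$ such that, with $F=\mathcal G_1+\mathcal G_yCM$, $G=\mathcal G_u$ and $F_{\mathcal K}=F-G\mathcal K$:*

*(a) $MF=AM$ and $MG=B$;*

*(b) for every input and all $k\ge 0$, $x(k)=M\eta(k)$ and $\eta(k+1)=F\eta(k)+Gu(k)$;*

*(c) $\mathcal K$ is admissible if and only if $F_{\mathcal K}$ is Schur.*

*Proof.* By (F1), choose $L$ so that $A_L=A-LC$ has characteristic polynomial $\Lambda$. Let $(S,s)$ be either of the two controllable pairs above, and let $v\in\mathbb R^n$. Define $W$ on a basis by $WS^is=A_L^iv$ for $0\le i<n$. Since $\Lambda(S)=\Lambda(A_L)=0$, this relation also holds for $i=n$. Hence $WS=A_LW$ and $Ws=v$.

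Take the first $m+p$ blocks of $M$ from $(\mathcal A,b)$, with $v$ running through the columns of $[B\ L]$. Take the last block from $(\mathcal A_\varepsilon,\eta_\varepsilon(0))$, with $v$ chosen so that $M\eta(0)=x(0)$. Then
$$M\mathcal G_1=A_LM,\qquad M\mathcal G_u=B,\qquad M\mathcal G_y=L,$$
which gives (a). In terms of $e=x-M\eta$, equations (1) and (4b) read
$$e(k+1)=A_Le(k),\qquad\eta(k+1)=F\eta(k)+Gu(k)+\mathcal G_yCe(k).$$
Part (b) follows from $e(0)=0$. Under (4a) this system is block triangular, with diagonal blocks $A_L$ and $F_{\mathcal K}$, which gives (c). ∎

Consider now the *auxiliary system*, started from an arbitrary state:
$$w(k+1)=Fw(k)+Gu(k),\qquad\ell(w,u)=|w|^2_{\mathcal Q}+|u|_R^2,\qquad\mathcal Q=M^\top QM.\tag{5}$$
Along a trajectory we abbreviate $\ell(w(k),u(k))$ to $\ell(k)$. By Lemma 1(a), $Mw$ is a trajectory of the plant with the same input and the same cost. By Lemma 1(b), $\eta$ is a trajectory of (5) with $\ell(k)=c(k)$.

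Define
$$\mathcal T_{\mathcal K}(\mathcal P)=\mathcal Q+\mathcal K^\top R\mathcal K+F_{\mathcal K}^\top\mathcal PF_{\mathcal K},$$
$$\kappa(\mathcal P)=(R+G^\top\mathcal PG)^{-1}G^\top\mathcal PF,\qquad\mathcal T(\mathcal P)=\mathcal T_{\kappa(\mathcal P)}(\mathcal P).$$
For $\mathcal P\ge0$, completing the square gives
$$|w|^2_{\mathcal T(\mathcal P)}=\min_u\big\{\ell(w,u)+|Fw+Gu|^2_{\mathcal P}\big\},\tag{6}$$
with minimizer $u=-\kappa(\mathcal P)w$. In particular, $0\le\mathcal T(\mathcal P)\le\mathcal T_{\mathcal K}(\mathcal P)$ for every $\mathcal K$.

Put $\mathcal P^*=M^\top P^*M$ and $\mathcal K^*=K^*M$. Lemma 1(a) and (3) give
$$\kappa(\mathcal P^*)=\mathcal K^*,\qquad\mathcal T(\mathcal P^*)=\mathcal T_{\mathcal K^*}(\mathcal P^*)=\mathcal P^*.\tag{7}$$

### 3.2. Output Feedback Learning Control Approach

Apply an exploratory input to (1) and (4b), and record the signals. Let $z(k)=\mathrm{col}(\eta(k),u(k))$ for $0\le k\le k_N$. The rank condition, numbered (41) in Xie et al. (2025a), requires full column rank of the matrix whose rows list the quadratic monomials of $z(k)$. It is equivalent to the following statement.

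**Rank condition.** *The only quadratic form that vanishes at $z(0),\dots,z(k_N)$ is the zero form.*

As in the original theorem, this is a hypothesis on the data. It can be infeasible for plants with several outputs (J. Xie et al., 2025), and we do not study when it can be met.

The three schemes below are Algorithms 3, 4 and 5 of Xie et al. (2025a), except for the switching test. Each equation in $k$ is imposed for $0\le k\le k_N$.

**Algorithm VI.** Start from any $\mathcal P_0\ge0$. Given $\mathcal P_j$, find a symmetric $\Theta$ with
$$|z(k)|^2_\Theta=|\eta(k+1)|^2_{\mathcal P_j}+c(k).\tag{8}$$
Set $\mathcal K_j=\Theta_{uu}^{-1}\Theta_{\eta u}^\top$ and $\mathcal P_{j+1}=\Theta_{\eta\eta}-\Theta_{\eta u}\mathcal K_j$.

**Algorithm PI.** Start from any admissible $\mathcal K_0$. Given $\mathcal K_j$, put $\hat u=u+\mathcal K_j\eta$. Find symmetric $\mathcal P_j$, $Z$ and a matrix $Y$ with
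$$|\eta(k)|^2_{\mathcal P_j}-|\eta(k+1)|^2_{\mathcal P_j}+2\eta(k)^\top Y\hat u(k)+|\hat u(k)|_Z^2=|y(k)|^2_{Q_y}+|\mathcal K_j\eta(k)|_R^2.\tag{9}$$
Set $\mathcal K_{j+1}=(R+Z)^{-1}(Y^\top+Z\mathcal K_j)$.

**Algorithm SI.** Choose any $Q_\varepsilon>0$, and run VI with $c(k)+|\eta(k)|^2_{Q_\varepsilon}$ in place of $c(k)$. At each step, also solve (8) with $|u(k)|_R^2$ in place of $c(k)$. Call that solution $\bar\Theta$, and form
$$H_j=\mathrm{col}(I,-\mathcal K_j)^\top\,\bar\Theta\,\mathrm{col}(I,-\mathcal K_j)-\mathcal P_j.$$
At the first $j$ with $H_j<0$, switch to PI, with the original cost and the initial gain $\mathcal K_j$.

The original algorithm forms the same $H_j$, but switches as soon as its trailing $n\times n$ block is negative definite. We call this the *block test*.

Given a threshold $\tau>0$, VI and PI stop when two successive value matrices differ by less than $\tau$ in norm, and they return the current gain. In SI we apply this rule to the PI phase. Statements about $j\to\infty$ refer to the iterations without stopping.

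**Lemma 2.** *Let the rank condition hold.*

*(a) If $\mathcal P_j\ge0$, then (8) has exactly one solution, and VI gives $\mathcal K_j=\kappa(\mathcal P_j)$ and $\mathcal P_{j+1}=\mathcal T(\mathcal P_j)$.*

*(b) For any $\mathcal K_j$, equation (9) is equivalent to*
$$\mathcal P_j=\mathcal T_{\mathcal K_j}(\mathcal P_j),\qquad Y=F_{\mathcal K_j}^\top\mathcal P_jG,\qquad Z=G^\top\mathcal P_jG.$$
*If $R+Z$ is invertible, PI gives $\mathcal K_{j+1}=\kappa(\mathcal P_j)$.*

*Proof.* Substitute $y=CM\eta$ and $\eta(k+1)=F\eta(k)+Gu(k)$. Both sides of (8) and of (9) become quadratic forms in $z(k)$. By the rank condition, they agree on the data if and only if they agree identically.

Thus $\Theta$ is the matrix of the form minimized in (6), with $\mathcal P=\mathcal P_j$, and (a) follows. For (b), write $F\eta+Gu=F_{\mathcal K_j}\eta+G\hat u$ and compare coefficients in the independent variables $\eta$ and $\hat u$. Finally, $Y^\top+Z\mathcal K_j=G^\top\mathcal P_jF$. ∎

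## 4. Convergence, Stability, and Optimality Analysis

### 4.1. Convergence Analysis

The cost of $n$ steps of the plant is a positive definite quadratic form in the initial state and the $n$ inputs. Indeed, if it vanishes, then the inputs vanish, and the state vanishes because $(A,\sqrt Q)$ is observable. Hence there is $\gamma>0$ such that every trajectory of (5) satisfies
$$\sum_{i=k}^{k+n-1}\ell(i)\ge\gamma\|Mw(k)\|^2\qquad\text{for all }k.\tag{10}$$

**Lemma 3.** *If $\mathcal P\ge0$ and $\mathcal T_{\mathcal K}(\mathcal P)\le\mathcal P$, then $F_{\mathcal K}$ is Schur.*

*Proof.* Apply $u=-\mathcal Kw$ from any $w(0)$. Then $\ell(k)\le|w(k)|^2_{\mathcal P}-|w(k+1)|^2_{\mathcal P}$, so $\sum_k\ell(k)<\infty$. Hence $u(k)\to0$, and $Mw(k)\to0$ by (10). Now
$$w(k+1)=\mathcal G_1w(k)+\mathcal G_uu(k)+\mathcal G_yCMw(k)$$
is a Schur system whose input tends to zero. Therefore $w(k)\to0$. ∎

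By (7) and Lemma 3, the matrix $F_*=F_{\mathcal K^*}$ is Schur. Write $V(w)=|w|^2_{\mathcal P^*}$, and choose $\delta\in(0,1)$ with $\delta P^*\le\gamma I$. Then (10) gives
$$\sum_{i=k}^{k+n-1}\ell(i)\ge\delta V(w(k)).\tag{11}$$

**Lemma 4.** *Suppose that the matrices $\mathcal P_j\ge0$ satisfy, for every $j\ge0$:*

*(i) $\mathcal P_{j+1}\le\mathcal T(\mathcal P_j)$;*

*(ii) from every $w(0)$, some trajectory of (5) has $\sum_{i<j}\ell(i)\le|w(0)|^2_{\mathcal P_j}$.*

*Then*
$$-(1-\delta)^{\lfloor j/n\rfloor}\mathcal P^*\ \le\ \mathcal P_j-\mathcal P^*\ \le\ (F_*^j)^\top\mathcal P_0F_*^j.\tag{12}$$

*Proof.* By (i) and (7),
$$\mathcal P_{j+1}-\mathcal P^*\le\mathcal T_{\mathcal K^*}(\mathcal P_j)-\mathcal T_{\mathcal K^*}(\mathcal P^*)=F_*^\top(\mathcal P_j-\mathcal P^*)F_*.$$
Iterating and using $\mathcal P^*\ge0$ gives the upper bound.

For the lower bound, take any trajectory and let $d(k)=V(w(0))-\sum_{i<k}\ell(i)$. By (6) and (7), $V(w(i))\le\ell(i)+V(w(i+1))$. Summing gives $d(k)\le V(w(k))$. Hence, by (11),
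$$d(k+n)\le d(k)-\delta V(w(k))\le(1-\delta)\,d(k).$$
Since $d$ is nonincreasing and $d(0)=V(w(0))$,
$$\sum_{i<j}\ell(i)\ge\big(1-(1-\delta)^{\lfloor j/n\rfloor}\big)V(w(0)).\tag{13}$$
Combine this with (ii). ∎

**Theorem 1.** *Under Assumption 1 and the rank condition, VI from any $\mathcal P_0\ge0$ and PI from any admissible $\mathcal K_0$ are well defined and satisfy (12). In both cases $\mathcal P_j\to\mathcal P^*$ and $\mathcal K_j\to\mathcal K^*$ geometrically. Every gain produced by PI is admissible.*

*Proof.* For VI, Lemma 2(a) gives $\mathcal P_{j+1}=\mathcal T(\mathcal P_j)\ge0$, so (i) holds. Applying the gains $\mathcal K_{j-1},\dots,\mathcal K_0$ in this order gives
$$|w(0)|^2_{\mathcal P_j}=\sum_{i<j}\ell(i)+|w(j)|^2_{\mathcal P_0},$$
so (ii) holds.

For PI, suppose that $\mathcal K_j$ is admissible. By Lemma 2(b) and (F2), equation (9) has exactly one solution, and $|w(0)|^2_{\mathcal P_j}$ is the total cost of $u=-\mathcal K_jw$. Thus $\mathcal P_j\ge0$ and (ii) holds. Since $\mathcal K_{j+1}=\kappa(\mathcal P_j)$,
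$$\mathcal T_{\mathcal K_{j+1}}(\mathcal P_j)=\mathcal T(\mathcal P_j)\le\mathcal T_{\mathcal K_j}(\mathcal P_j)=\mathcal P_j.$$
By Lemma 3, $\mathcal K_{j+1}$ is admissible. The map $\mathcal T_{\mathcal K_{j+1}}$ preserves order, so its iterates on $\mathcal P_j$ decrease. By (F2), their limit is $\mathcal P_{j+1}$. Hence $\mathcal P_{j+1}\le\mathcal T_{\mathcal K_{j+1}}(\mathcal P_j)=\mathcal T(\mathcal P_j)$, which is (i).

Lemma 4 now gives (12), both sides of which decay geometrically. The gains converge geometrically too, because $\kappa$ is smooth near $\mathcal P^*$. ∎

### 4.2. Stability Analysis

VI gives no guarantee that an early gain is admissible. The test $H_j<0$ supplies one from the data.

**Theorem 2.** *Under Assumption 1 and the rank condition, consider the VI phase of SI, continued indefinitely, with any $\mathcal P_0\ge0$ and $Q_\varepsilon>0$. If $H_j<0$, then $\mathcal K_j$ is admissible. Moreover, $H_j<0$ for all sufficiently large $j$.*

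*Proof.* This phase is VI for (5) with $\mathcal Q$ replaced by $\tilde{\mathcal Q}=\mathcal Q+Q_\varepsilon>0$. As in Lemma 2, $\mathcal P_j\ge0$ and $\bar\Theta$ is the matrix of the form $|Fw+Gu|^2_{\mathcal P_j}+|u|_R^2$. Therefore
$$H_j=F_{\mathcal K_j}^\top\mathcal P_jF_{\mathcal K_j}+\mathcal K_j^\top R\mathcal K_j-\mathcal P_j=\mathcal P_{j+1}-\mathcal P_j-\tilde{\mathcal Q}.\tag{14}$$
The first expression and (F2) prove the first claim.

For the second claim, recall that the VI case of Theorem 1 used only three properties: a positive semi-definite fixed point (7), a Schur closed-loop matrix for its gain, and (11). All three hold for the new cost.

* The pair $(F,G)$ is stabilizable because $F_*$ is Schur. So (F3) gives a fixed point $\tilde{\mathcal P}\ge0$.
* Its closed-loop matrix $\tilde F$ satisfies $\tilde F^\top\tilde{\mathcal P}\tilde F\le\tilde{\mathcal P}-\tilde{\mathcal Q}<\tilde{\mathcal P}$, so $\tilde F$ is Schur.
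* Inequality (11) holds for any $\delta\in(0,1)$ with $\delta\tilde{\mathcal P}\le\tilde{\mathcal Q}$.

Hence $\mathcal P_j$ converges, and $H_j\to-\tilde{\mathcal Q}<0$ by (14). ∎

### 4.3. Optimality Analysis

We can now prove Theorem 7 of Xie et al. (2025a), with the corrected test in SI.

**Theorem 3.** *Let Assumption 1 and the rank condition hold. Run VI from any $\mathcal P_0\ge0$, or PI from any admissible $\mathcal K_0$, or SI with the test $H_j<0$ from any $\mathcal P_0\ge0$ and $Q_\varepsilon>0$. Then:*

*(a) **Convergence.** Every learning equation has a unique solution, SI switches after finitely many steps, and $\mathcal K_j\to\mathcal K^*=K^*M$ geometrically.*

*(b) **Stability.** The gain $\mathcal K^*$ is admissible, and so is $\mathcal K_j$ for all large $j$. Every gain of PI, and every gain of SI from the switch onward, is admissible.*

*(c) **Optimality.** On the run that starts from $(x(0),\eta(0))$, apply (4a) with $\mathcal K^*$ from any time $k_0\ge0$ onward. Then $u(k)=-K^*x(k)$ for $k\ge k_0$, and*
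$$\sum_{k\ge k_0}c(k)=|x(k_0)|^2_{P^*}.$$
*No input sequence has a smaller cost, so the controller solves Problem 1. The cost obtained with $\mathcal K_j$ tends to this minimum.*

*(d) **Termination.** The algorithm stops for every threshold $\tau>0$, and the returned gain tends to $\mathcal K^*$ as $\tau\to0$.*

*If SI uses the block test instead, it still switches after finitely many steps, and (a)–(d) hold provided that the gain at the switch is admissible.*

*Proof.* By Theorem 2, SI hands an admissible gain to PI after finitely many steps. So (a) follows from Theorem 1. Part (b) follows from Theorem 1 and Lemma 1(c), because $F_*$ is Schur and the set of Schur matrices is open.

For (c), Lemma 1(b) gives $\mathcal K^*\eta=K^*x$ and $V(\eta)=|x|^2_{P^*}$. Under the gain $\mathcal K^*$, equation (7) gives $c(k)=V(\eta(k))-V(\eta(k+1))$, and $\eta(k)\to0$. The cost is therefore $V(\eta(k_0))$. Letting $j\to\infty$ in (13) shows that no input does better. By (F2), the cost of an admissible gain is continuous in the gain, which proves the last assertion of (c).

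For (d), the returned gain is $\kappa(\mathcal P_i)$, where $i$ is the first index with $\|\mathcal P_{i+1}-\mathcal P_i\|<\tau$. This index exists because $\mathcal P_j$ converges. As $\tau$ decreases to zero, $i$ either tends to infinity or becomes constant. In the second case $\mathcal P_{i+1}=\mathcal P_i$. Each iterate determines the next, so then $\mathcal P_i=\mathcal P^*$. In both cases $\kappa(\mathcal P_i)\to\mathcal K^*$.

Finally, $H_j<0$ implies the block test, so the block test is passed after finitely many steps. If the gain is then admissible, Theorem 1 applies as before. ∎

**Remark 1.** The minimum in (c) is over all inputs. No observer-based or static output feedback can therefore do better, and separate comparisons with these controllers are unnecessary.

**Remark 2.** As in the original construction, the last block of $M$, and hence $\mathcal K^*$, depends on $x(0)$. This is why (c) concerns the given run. The stability in (b) holds for all initial states.

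## 5. An Example

We show that the proviso on the block test in Theorem 3 cannot be dropped. Take $n=m=p=1$ and
$$A=2,\quad B=C=Q_y=1,\quad R=6,\quad\mathcal A=\mathcal A_\varepsilon=-\tfrac12,\quad x(0)=1,\quad\eta(0)=\mathrm{col}(0,0,1).$$
Assumption 1 holds, $L=5/2$, and
$$M=\begin{bmatrix}1&\tfrac52&1\end{bmatrix},\qquad F=\begin{bmatrix}-\tfrac12&0&0\\1&2&1\\0&0&-\tfrac12\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

**The rank condition can be met.** The third entry of $\eta(k)$ is $(-1/2)^k\ne0$, and the first two entries can be steered anywhere in two steps. At every third instant, $z(k)$ can therefore be made a nonzero multiple of any prescribed vector $\mathrm{col}(a_1,a_2,1,a_3)$. Let $(a_1,a_2,a_3)$ run through $\{0,1,2\}^3$. A polynomial of degree at most two that vanishes on this grid is zero, so these data satisfy the rank condition.

**The block test accepts a destabilizing gain.** Let $\mathcal P_0=0$ and $Q_\varepsilon=M^\top M+\mathrm{diag}(0,1,8)$, which is positive definite. Then $\mathcal K_0=0$ and $H_0=0$, so there is no switch at $j=0$. Next,
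$$\mathcal P_1=2M^\top M+\mathrm{diag}(0,1,8),\qquad\mathcal K_1=\tfrac12M.$$
The last column of $F_{\mathcal K_1}$ is $\mathrm{col}(-\tfrac12,1,-\tfrac12)$. By (14), the trailing entry of $H_1$ is
$$\tfrac{15}2+\tfrac32-10=-1.$$
The block test is passed, and PI starts from $\mathcal K_1$.

**PI does not recover.** Let $\mathcal K=gM$ with $g\le\frac12$. The eigenvalues of $F_{\mathcal K}$ are $-\frac12$, $-\frac12$ and $2-g\ge\frac32$, so $\mathcal K$ is not admissible. No product of two of these eigenvalues equals one. Hence $\mathcal P=\mathcal T_{\mathcal K}(\mathcal P)$ has a unique solution, namely
$$\mathcal P=\frac{1+6g^2}{1-(2-g)^2}\,M^\top M.$$
By Lemma 2(b), the next gain is $g'M$ with
$$g'=\frac{2(1+6g^2)}{24g-17}<0.$$
By induction, every gain generated by the original algorithm leaves a closed-loop eigenvalue of at least $3/2$. Both convergence to $\mathcal K^*$ and stability fail.

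The justification of the block test in Xie et al. (2025a) presumes that $\mathcal P_j=M^\top P_jM$, a matrix of rank at most $n$. In the VI phase of SI, however, $\mathcal P_j\ge Q_\varepsilon>0$ for $j\ge1$. Theorem 2 needs no such representation.

## 6. Conclusion

Under Assumption 1 and the rank condition, the learning algorithms are exactly VI and PI for the auxiliary system (5). Observability through the cost and stability of the filters then give convergence, stability and optimality by way of the single inequality (12). This proves the theorem of Xie et al. (2025a) for VI and PI in full. For SI, the theorem fails with the block test and holds when the whole matrix is tested.

## References

Bertsekas, D. P. (2017). *Dynamic Programming and Optimal Control*, Vol. I, 4th ed. Athena Scientific.

Bosso, A., Borghesi, M., Iannelli, A., Notarstefano, G., & Teel, A. R. (2025). Data-driven control of continuous-time LTI systems via non-minimal realizations. arXiv:2505.22505.

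Chen, C.-T. (1999). *Linear System Theory and Design*, 3rd ed. Oxford University Press.

Chen, Q., Liu, M., Wang, L., Lin, Z., & Fu, M. (2026). A new approach of state parametrization for data-driven output feedback LQR. arXiv:2612.30533.

Dorato, P., & Levis, A. (1971). Optimal linear regulators: The discrete-time case. *IEEE Transactions on Automatic Control*, 16, 613–620.

Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16, 382–384.

Lancaster, P., & Rodman, L. (1995). *Algebraic Riccati Equations*. Clarendon Press.

Lee, D. (2021). Convergence of dynamic programming on the semidefinite cone. arXiv:2106.09391.

Lewis, F. L., & Vamvoudakis, K. G. (2011). Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 41, 14–25.

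Lin, H., & Huang, J. (2025). A new approach to the data-driven output-based LQR problem of continuous-time linear systems. Preprint.

Lin, H., & Huang, J. (2026). Data-driven output feedback based analysis and control for unknown discrete-time linear system. arXiv:2608.18452.

Lincoln, B., & Rantzer, A. (2006). Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51, 1249–1260.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Rizvi, S. A. A., & Lin, Z. (2019). Output feedback Q-learning control for the discrete-time linear quadratic regulator problem. *IEEE Transactions on Neural Networks and Learning Systems*, 30, 1523–1536.

Rizvi, S. A. A., & Lin, Z. (2023). A note on state parameterizations in output feedback reinforcement learning control of linear systems. *IEEE Transactions on Automatic Control*, 68, 6200–6207.

Xie, J., Ni, Y.-H., Yang, Y., & Xu, B. (2025). An efficient data-driven framework for linear quadratic output feedback control. arXiv:2508.20748.

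Xie, K., Guay, M., Wang, S., Deng, F., & Lu, M. (2025a). Optimal output feedback learning control for discrete-time linear quadratic regulation. arXiv:2503.06226.

Xie, K., Guay, M., Lu, M., Wang, S., & Deng, F. (2025b). Optimal output feedback learning control for continuous-time linear quadratic regulation. *IEEE Transactions on Automatic Control*, 70, 4124–4131.
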